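# THE OPTIMAL DETERMINISTIC LINEAR RATE FOR EQUILIBRIUM AND FIXED POINT PROBLEMS THAT ARE RELAXED COCOERCIVE AT THE SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a generalized equilibrium problem with a $\mu$-Lipschitz mapping $B$, together with an infinite family of nonexpansive mappings in a Hilbert space. We assume that the resolvent subproblems are solvable and that the operator of the problem is relaxed $(u,v)$-cocoercive at a common solution, with $v>0$ and $2u\mu<\sqrt{1+4uv}$. Neither $B$ nor the bifunction has to be monotone. We give a strongly convergent viscosity algorithm with one evaluation of $B$ per step. Without the viscosity term it converges linearly with an explicit ratio $\rho$. In infinite dimensions, this ratio is optimal on the stated class among deterministic methods based on evaluations of $B$, projections and resolvents. The number of evaluations needed for a given accuracy is determined to within one, and the restriction on $u,v,\mu$ is sharp for this class.

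**Keywords:** equilibrium problem; relaxed cocoercive mapping; nonexpansive mapping; optimal rate of convergence

**AMS Subject Classification:** 47H09, 47J25, 90C33, 90C60

## 1. Introduction-Preliminaries

Viscosity algorithms for equilibrium and fixed point problems are usually shown to converge without an estimate of their speed. This paper determines the best possible speed for a class of problems containing those of Park [17].

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $P_C$ the metric projection. We write $\operatorname{Fix}(T)$ for the fixed point set of $T$. For $B:C\to H$ and $F:C\times C\to\mathbb R$, the generalized equilibrium problem [23] has the solution set
$$GEP(F,B)=\{z\in C:\ F(z,\eta)+\langle Bz,\eta-z\rangle\ge0\ \ \forall\eta\in C\}.$$
Its special cases $EP(F)=GEP(F,0)$ and $VI(C,B)=GEP(0,B)$ satisfy $EP(F)\cap VI(C,B)\subset GEP(F,B)$. As in [2], for $z\in C$ put
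$$N_Fz=\{\xi\in H:\ F(z,\eta)\ge\langle\xi,\eta-z\rangle\ \ \forall\eta\in C\},$$
and let $M=B+N_F$. Then $GEP(F,B)=M^{-1}0$. For $F=0$, the set $N_Fz$ is the normal cone to $C$ at $z$.

Let $u,v\ge0$. An operator $M$ on $C$ is *relaxed $(u,v)$-cocoercive* if
$$\langle g-g',z-z'\rangle\ge-u\|g-g'\|^2+v\|z-z'\|^2\qquad(g\in Mz,\ g'\in Mz').\tag{1.1}$$
We call it *relaxed $(u,v)$-cocoercive at $q$* if
$$\langle g,z-q\rangle\ge-u\|g\|^2+v\|z-q\|^2\qquad(z\in C,\ g\in Mz).\tag{1.2}$$
Condition (1.1) implies (1.2) at every zero of $M$.

For $s>0$ and $x\in H$, the *resolvent problem* asks for $z\in C$ with
$$F(z,\eta)+\tfrac1s\langle\eta-z,z-x\rangle\ge0,\qquad\forall\eta\in C.\tag{1.3}$$
If it has exactly one solution, we denote that solution by $J_sx$. The customary assumptions on $F$ are:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

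(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For nonexpansive $T_1,T_2,\dots:C\to C$ and $\gamma_1,\gamma_2,\dots\in(0,1)$, the $W$-mappings [21] are given by
$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$
Throughout, $f:H\to H$ is a contraction with coefficient $\alpha\in(0,1)$, $A$ is a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma<\bar\gamma/\alpha$.

Building on Takahashi and Takahashi [22] and Marino and Xu [15], Park [17] considered
$$\begin{cases}z_n=J_{r_n}x_n,\\ y_n=\beta_n\gamma f(z_n)+(I-\beta_nA)W_nP_C(I-s_nB)z_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n.\end{cases}\tag{1.4}$$
There $F$ satisfies (A1)–(A4), $B$ is $\mu$-Lipschitz and relaxed $(u,v)$-cocoercive, and $s_n\le2m/\mu^2$ with $m=v-u\mu^2$. Under further conditions on the parameters, Theorem 2.1 of [17] asserts strong convergence to a point of $\bigcap_i\operatorname{Fix}(T_i)\cap EP(F)\cap VI(C,B)$.

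Positive steps $s_n$ force $m>0$. Then $B$ is $m$-strongly monotone and the solution is unique, as Saeidi [20] observed for hypotheses of this kind. In particular, (1.2) holds with the pair $(0,m)$. Even so, (1.4) is slow. Take $C=\mathbb R^2$, $F=0$, $T_i=I$, $\beta_n=0$, and let $B$ be $\mu$ times the rotation through $\arccos(m/\mu)$. Each step multiplies the error by at least $\sqrt{1-m^2/\mu^2}$.

Faster methods are known. Under (1.2) with $u=0$ and $F=0$, Kotsalis, Lan and Li [12] obtained the ratio $(1+v/\mu)^{-1/2}$ with a variant of the forward-reflected-backward method of Malitsky and Tam [14]. Lower bounds such as those in [3,24] match the resulting complexity up to a constant factor.

Condition (1.1) is an instance of the semimonotonicity of Evens et al. [10], who studied methods based on resolvents. For $v=0$, condition (1.2) is the weak Minty condition [8], for which sublinear residual rates are known in the following ranges:

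- $2u\mu<1$, with two evaluations per step [19], or with one in the unconstrained case [5];
- $12\sqrt3\,u\mu<1$, with one evaluation per step and constraints [6];
- $u\mu<1$, with inner loops and a maximal monotone set-valued part [1].

Exact worst-case rates are known for smooth strongly convex minimization [9] and for contractions [18].

Here we find the exact rate under (1.2). For $\mu>0$, define
$$\tau=\frac1{\sqrt{1+4uv}},\qquad\sigma=\frac{2v\tau}{1+\tau},\qquad\kappa=2u\mu\tau,\qquad\rho=\frac{2\mu}{\sigma+\sqrt{\sigma^2+4\tau\mu^2}}.\tag{1.5}$$
Suppose that $v>0$, $\kappa<1$ and the resolvent problems are solvable. Theorem 2.1 gives an algorithm which, with $\beta_n=0$, reduces the error by the factor $\rho^n$ using $n+1$ evaluations of $B$. Theorem 2.2 shows that in infinite dimensions no deterministic method, in the sense defined below, guarantees a factor smaller than $\rho^n$ with $n$ evaluations. On the narrower class of [17], our exponent is optimal up to a factor of two (Corollary 2.4).

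We often use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{1.6}$$

**Lemma 1.1** [4,7]. *If $F$ satisfies (A1)–(A4) and $s>0$, then $J_s$ is defined on all of $H$, is nonexpansive, and has fixed point set $EP(F)$.*

**Lemma 1.2.** *Let $q\in\bigcap_i\operatorname{Fix}(T_i)$. Then $\|W_nP_Ct-q\|\le\|t-q\|$ for all $t\in H$. Suppose that $\{t_j\}$ is bounded, $n_j\to\infty$, and*
$$\|t_j-q\|^2-\|W_{n_j}P_Ct_j-q\|^2\to0.$$
*Then $t_j-W_{n_j}P_Ct_j\to0$, and all weak cluster points of $\{t_j\}$ lie in $\bigcap_i\operatorname{Fix}(T_i)$.*

**Proof.** Put $c=P_Ct$, $w_k=T_kU_{n,k+1}c-c$ and $\Delta_k=\|c-q\|^2-\|U_{n,k}c-q\|^2$. By (1.6), $\Delta_k\ge\gamma_k\Delta_{k+1}+\gamma_k(1-\gamma_k)\|w_k\|^2$, and $\Delta_{n+1}=0$. Hence
$$\|t-q\|^2-\|W_nc-q\|^2\ge\|t-c\|^2+\sum_{k=1}^n\gamma_1\cdots\gamma_k(1-\gamma_k)\|w_k\|^2.$$
Along the given sequence, $t-c\to0$ and $w_k\to0$ for each fixed $k$. Moreover, $W_nc-c=\gamma_1w_1$, and $\|T_kc-c\|\le\|w_k\|+\|w_{k+1}\|$ for $k<n$. The demiclosedness of $I-T_k$ at zero finishes the proof. ∎

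**Lemma 1.3.** *Let $\kappa<1$ and $\theta=\kappa\rho$. Then $\rho<1$ if $v>0$, and $\rho=\tau=1$ if $v=0$. In both cases $0\le\theta<1$ and*
$$\theta\rho^{-2}+\tau(1-\theta)=1.\tag{1.7}$$

**Proof.** From $1-\tau^2=4uv\tau^2$ we get $1-\tau=\kappa\sigma/\mu$. The number $\rho$ is the positive root of $\mu\tau t^2+\sigma t-\mu$, and this polynomial has the value $\sigma(1-\kappa)$ at $t=1$. This gives the claims on $\rho$ and $\theta$. Finally, $\theta(\rho^{-2}-\tau)=\kappa\rho\cdot\sigma/(\mu\rho)=1-\tau$. ∎

An **$N$-method** is a deterministic procedure that knows $u,v,\mu$ and the starting point $0\in C$, and learns about the problem only through the calls
$$x\mapsto Bx,\qquad x\mapsto P_Cx,\qquad(s,x)\mapsto J_sx.$$
The last call returns an error message if $J_sx$ is undefined. The calls and the output $\bar x\in H$ may depend in any way on earlier answers. At most $N$ calls evaluate $B$. The total number of calls has a bound that is fixed in advance but may be arbitrarily large. In our examples $B$ is defined on all of $H$, so it may be evaluated outside $C$, and $T_i=I$ for all $i$.

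Let $\mathbf e_1,\mathbf e_2,\dots$ be the standard basis of $\ell^2$. Put $E_0=\{0\}$, $E_k=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}$, and $S\mathbf e_k=\mathbf e_{k+1}$. We call a problem $(C_0,F_0,B_0)$ in $\ell^2$ a *chain* if, for each $k\ge0$, $B_0$ maps $E_k$ into $E_{k+1}$, while $P_{C_0}$ and the resolvents of $F_0$, where defined, map $E_k$ into $E_k$. The next lemma adapts the classical resisting oracle argument [16].

**Lemma 1.4.** *Let $(C_0,F_0,B_0)$ be a chain, $H_1\subset H$ an infinite-dimensional closed subspace, and $\Theta:\ell^2\to H$ a mapping. For every $N$-method there is a linear isometry $U:\ell^2\to H_1$ such that the output on the problem*
$$C=UC_0,\qquad F(Ux,Uy)=F_0(x,y),\qquad B=UB_0U^*+\Theta U^*$$
*satisfies $U^*\bar x\in E_N$. Consequently, if $0<\varrho<1$ and $q=U(\varrho^k)_{k\ge1}$, then $\|\bar x-q\|\ge\varrho^N\|q\|$.*

**Proof.** We have $P_C=UP_{C_0}U^*$, and the resolvents transform in the same way. We choose the vectors $U\mathbf e_j$ while the method runs, so that $U\mathbf e_1,\dots,U\mathbf e_k$ are fixed after $k$ evaluations of $B$.

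At that stage, answer a call at $x$ by the formulas above, with $U^*x$ replaced by
$$\hat x=\sum_{j\le k}\langle x,U\mathbf e_j\rangle\mathbf e_j.$$
If the call evaluates $B$, first choose a unit vector $U\mathbf e_{k+1}\in H_1$ orthogonal to the earlier $U\mathbf e_j$ and to all points submitted so far, including $x$. By the chain property, each answer involves only vectors already chosen.

When the method stops, choose the remaining orthonormal vectors $U\mathbf e_j\in H_1$ orthogonal to all submitted points and to $\bar x$. Then $U^*x=\hat x$ for every call, so all answers were correct, and $U^*\bar x\in E_N$. The last assertion follows because $q_0=(\varrho^k)_{k\ge1}$ has distance $\varrho^N\|q_0\|$ from $E_N$. ∎

## 2. Main results

**Theorem 2.1.** *Let $u,v\ge0$ and $\mu>0$ satisfy $2u\mu<\sqrt{1+4uv}$. With the notation (1.5), put*
$$\theta=\kappa\rho,\qquad r=\frac1{\mu\tau\rho(2-\theta)}.$$
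*Let $B:C\to H$ be $\mu$-Lipschitz, and let $F$ be any bifunction for which (1.3) with $s=r$ has a solution for every $x\in H$. Let $T_i:C\to C$ be nonexpansive, with $\Omega=\bigcap_i\operatorname{Fix}(T_i)\cap GEP(F,B)\ne\emptyset$. Let $\alpha_n,\beta_n\in[0,1]$ and $\beta_n\to0$. Starting from $x_0=p_0=z_0\in C$ and $b_0=Bx_0$, choose for $n\ge1$ points $z_n\in C$ and $p_n,b_n,t_n,y_n,x_n$ with*
$$\begin{cases}F(z_n,\eta)+\langle b_{n-1},\eta-z_n\rangle+\dfrac1r\Big\langle\eta-z_n,\ z_n-\dfrac{x_{n-1}+(1-\theta)p_{n-1}}{2-\theta}\Big\rangle\ge0,\quad\forall\eta\in C,\\[2mm] p_n=\theta p_{n-1}+(1-\theta)z_n,\qquad b_n=\theta b_{n-1}+(1-\theta)Bz_n,\\[1mm] t_n=\theta x_{n-1}+(1-\theta)p_n-\dfrac\rho\mu(b_n-b_{n-1}),\\[1mm] y_n=\beta_n\gamma f(t_n)+(I-\beta_nA)W_nP_Ct_n,\\[1mm] x_n=\alpha_nt_n+(1-\alpha_n)y_n.\end{cases}\tag{2.1}$$

*(a) Suppose that $v>0$ and that $M$ is relaxed $(u,v)$-cocoercive at some $q\in\Omega$. Then $\Omega=\{q\}$ and $x_n\to q$ strongly. If $\beta_n\le(\bar\gamma-\gamma\alpha)/\|A\|^2$ for all $n$, then $\bar x_n=(p_n+\tau x_n)/(1+\tau)$ satisfies*
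$$\|\bar x_n-q\|\le\rho^n\|x_0-q\|+\|\gamma f(q)-Aq\|\sum_{j=1}^n\rho^{n-j}\beta_j.\tag{2.2}$$

*(b) Suppose that $v=0$, that $M$ is relaxed $(u,0)$-cocoercive, and that $B$ has a Lipschitz constant smaller than $\mu$. Suppose also that $\limsup\alpha_n<1$ and $\sum\beta_n=\infty$. Then $\Omega$ is closed and convex, and $\{x_n\}$ converges strongly to the unique $q\in\Omega$ with*
$$\langle\gamma f(q)-Aq,\,w-q\rangle\le0,\qquad\forall w\in\Omega.\tag{2.3}$$

**Proof.** Fix $\ell\in(0,1]$ such that $B$ is $\ell\mu$-Lipschitz, with $\ell<1$ in case (b). Put
$$d_n=z_n-p_{n-1},\qquad e_n=Bz_n-b_{n-1},\qquad g_n=e_n+\mu\tau\rho\,(x_{n-1}-p_n-d_n).$$
Since $x_{n-1}-p_n-d_n=x_{n-1}+(1-\theta)p_{n-1}-(2-\theta)z_n$, the first line of (2.1) says that $g_n\in Mz_n$.

*Step 1. The Lipschitz condition.* Define $G_0=0$ and
$$G_n=\theta G_{n-1}+(1-\theta)\Big(\ell\|d_n\|^2-\frac{\|e_n\|^2}{\ell\mu^2}\Big).\tag{2.4}$$
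We claim that $G_n\ge0$. If $\theta=0$, then $d_n=z_n-z_{n-1}$ and $e_n=Bz_n-Bz_{n-1}$, so the claim is immediate.

If $\theta>0$, we compare variances, as in the usual proof of Kirszbraun's theorem. The points $p_n$ and $b_n$ are the means of $z_0,\dots,z_n$ and $Bz_0,\dots,Bz_n$ with weights $\pi_0=\theta^n$ and $\pi_j=(1-\theta)\theta^{n-j}$ for $j\geq1$. The variance
$$V_n=\sum_j\pi_j\|z_j\|^2-\|p_n\|^2=\frac12\sum_{i,j}\pi_i\pi_j\|z_i-z_j\|^2$$
satisfies $V_n=\theta V_{n-1}+\theta(1-\theta)\|d_n\|^2$ by (1.6). The variance $V_n'$ of the $Bz_j$ satisfies the same recursion with $e_n$ in place of $d_n$. The double sum shows that $V_n'\le\ell^2\mu^2V_n$. Hence $\theta G_n=\ell V_n-V_n'/(\ell\mu^2)\ge0$.

*Step 2. An energy identity.* For any $q\in H$, put
$$Q_n=\langle g_n,z_n-q\rangle+u\|g_n\|^2-v\|z_n-q\|^2.$$
We show that
$$\begin{aligned}&\|p_{n-1}-q\|^2+\tau\|x_{n-1}-q\|^2-\rho^{-2}\big(\|p_n-q\|^2+\tau\|t_n-q\|^2\big)\\&\qquad=(1-\theta)\Big[\|d_n\|^2-\frac{\|e_n\|^2}{\mu^2}+\tau\|x_{n-1}-p_n\|^2+\frac{2\tau}{\mu\rho}Q_n\Big].\end{aligned}\tag{2.5}$$
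By translation, we may take $q=0$ in this computation.

First let $u=0$. Then $\theta=0$, $\tau=1$, $p_n=z_n$, $t_n=z_n-\rho e_n/\mu$, and $g_n=e_n+\mu\rho(x_{n-1}+p_{n-1}-2z_n)$. Since $\rho^{-2}=1+v/(\mu\rho)$, both sides of (2.5) expand to
$$\|p_{n-1}\|^2+\|x_{n-1}\|^2-\frac2{\rho^2}\|z_n\|^2+\frac2{\mu\rho}\langle e_n,z_n\rangle-\frac{\|e_n\|^2}{\mu^2}.$$

Now let $u>0$. Put $\omega=(1-\theta)/\theta$ and $a_n=\theta x_{n-1}+(1-\theta)p_n$. By (1.7) and $\theta=2u\mu\tau\rho$,
$$\frac1\theta=\tau\omega+\rho^{-2},\qquad2u\tau\omega=\frac{1-\theta}{\mu\rho}.\tag{2.6}$$
Two applications of (1.6) give
$$\|p_{n-1}\|^2+\omega\|z_n\|^2=\tfrac1\theta\|p_n\|^2+(1-\theta)\|d_n\|^2,\tag{2.7}$$
$$\|x_{n-1}\|^2+\omega\|p_n\|^2=\tfrac1\theta\|a_n\|^2+(1-\theta)\|x_{n-1}-p_n\|^2.\tag{2.8}$$
Since $z_n-\theta d_n=p_n$, we have $z_n+2ug_n=a_n+2ue_n$. Also $t_n=a_n-\rho(1-\theta)e_n/\mu$. Therefore
$$\tau\omega\|z_n+2ug_n\|^2+\rho^{-2}\|t_n\|^2=\frac1\theta\|a_n\|^2+\frac{1-\theta}{\tau\mu^2}\|e_n\|^2.\tag{2.9}$$
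Indeed, the terms $\langle a_n,e_n\rangle$ cancel by (2.6). The coefficient of $\|e_n\|^2$ on the left is $\frac{1-\theta}{\tau\mu^2}\big(\theta\rho^{-2}+\tau(1-\theta)\big)$, to which (1.7) applies. Finally, $\tau^{-2}=1+4uv$ gives
$$\omega\big(\tau^2\|z_n+2ug_n\|^2-\|z_n\|^2\big)=4u\tau^2\omega\,Q_n=\frac{2\tau(1-\theta)}{\mu\rho}Q_n.\tag{2.10}$$
Add $\tau$ times (2.8) to (2.7), eliminate $\|a_n\|^2$ by (2.9), and use (2.6) and (2.10). This proves (2.5).

Put
$$\Phi_n=\|p_n-q\|^2+\tau\|x_n-q\|^2+\theta G_n,\qquad\Psi_n=\|p_n-q\|^2+\tau\|t_n-q\|^2+\theta G_n.$$
Combining (2.4), (2.5) and (1.7), we obtain
$$\Phi_{n-1}=\rho^{-2}\Psi_n+D_n,\tag{2.11}$$
where
$$D_n=(1-\theta)\Big[\tau G_n+\tau\|x_{n-1}-p_n\|^2+(1-\ell)\Big(\|d_n\|^2+\frac{\|e_n\|^2}{\ell\mu^2}\Big)+\frac{2\tau}{\mu\rho}Q_n\Big].$$
If (1.2) holds at $q$, every term of $D_n$ is nonnegative.

*Step 3. The viscosity step.* Let $q\in\Omega$ and put
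$$h=\gamma f(q)-Aq,\qquad\delta=\tfrac12(\bar\gamma-\gamma\alpha),\qquad\lambda_n=(1-\alpha_n)\beta_n,$$
$$R_n=\|t_n-q\|^2-\|W_nP_Ct_n-q\|^2\ge0.$$
Suppose that $\beta_n\le2\delta/\|A\|^2$, which holds for all large $n$. From $\|I-\beta_nA\|^2\le1-2\beta_n\bar\gamma+\beta_n^2\|A\|^2$ we get $\|I-\beta_nA\|\le1-\beta_n(\bar\gamma-\delta)$. With $c_n=(1-\alpha_n)(1-\beta_n(\bar\gamma-\delta))$, it follows that
$$\|x_n-q-\lambda_nh\|\le(\alpha_n+\lambda_n\gamma\alpha)\|t_n-q\|+c_n\|W_nP_Ct_n-q\|.$$
The two coefficients are nonnegative and have sum $1-\delta\lambda_n\le1$. Hence
$$\|x_n-q\|\le\|t_n-q\|+\beta_n\|h\|.\tag{2.12}$$
By convexity of the square and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, also
$$\|x_n-q\|^2\le(1-\delta\lambda_n)\|t_n-q\|^2-c_nR_n+2\lambda_n\langle h,x_n-q\rangle.\tag{2.13}$$

*Step 4. Proof of (a).* Taking $g=0$ in (1.2) shows that $GEP(F,B)=\{q\}$. By (2.12), the triangle inequality in $\mathbb R^2$, and (2.11),
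$$\Phi_n^{1/2}\le\Psi_n^{1/2}+\beta_n\|h\|\le\rho\,\Phi_{n-1}^{1/2}+\beta_n\|h\|$$
whenever $\beta_n\le2\delta/\|A\|^2$. Since $\rho<1$ and $\beta_n\to0$, we get $\Phi_n\to0$, so $x_n\to q$. Estimate (2.2) follows by iteration, because $\Phi_0=(1+\tau)\|x_0-q\|^2$ and $(1+\tau)\|\bar x_n-q\|^2\le\Phi_n$.

*Step 5. Proof of (b).* Now $\rho=\tau=1$. We first show that
$$GEP(F,B)=\{w\in C:\ \langle g,z-w\rangle\ge-u\|g\|^2\ \text{ for all }z\in C,\ g\in Mz\}.\tag{2.14}$$
The inclusion $\subset$ follows from (1.1). If $w$ belongs to the right side, perform one step of (2.1) from $x_0=w$ and apply (2.11) with $q=w$. Since $\Phi_0=0$ and $D_1\ge0$, we get $p_1=w$. Thus $z_1=w$ and $g_1=0$, so $0\in Mw$.

By (2.14), $\Omega$ is closed and convex. As $A-\gamma f$ is Lipschitz and strongly monotone, (2.3) has a unique solution $q$. We use this $q$ from now on.

We have $t_n-p_n=\theta(x_{n-1}-p_n)-(1-\theta)e_n/\mu$. Since $\ell<1$, both $\|t_n-p_n\|^2$ and $G_n$ are bounded by constant multiples of $D_n$. So (2.11) yields a constant $K_0$ with $\Phi_{n-1}\le3\|t_n-q\|^2+K_0D_n$. Using (2.11), (2.13), $\lambda_n\to0$ and $\liminf c_n>0$, we find $c>0$ such that, for large $n$,
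$$\Phi_n\le\Big(1-\frac{\delta\lambda_n}3\Big)\Phi_{n-1}-c(D_n+R_n)+2\lambda_n\langle h,x_n-q\rangle.\tag{2.15}$$
By (2.11) and (2.12),
$$2\langle h,x_n-q\rangle\le2\|h\|\big(\Phi_{n-1}^{1/2}+\|h\|\big)\le\frac\delta6\Phi_{n-1}+\Big(2+\frac6\delta\Big)\|h\|^2.$$
Inserting this into (2.15) shows by induction that $\{\Phi_n\}$ is bounded. Hence $\{x_n\}$ and $\{t_n\}$ are bounded.

We finish with a subsequence argument in the spirit of Maingé [13]. Fix $\varepsilon>0$. We claim that, for all large $n$,
$$2\lambda_n\langle h,x_n-q\rangle-c(D_n+R_n)\le\varepsilon\lambda_n.\tag{2.16}$$
Otherwise, along a subsequence, $2\langle h,x_n-q\rangle>\varepsilon$, $D_n\to0$, $R_n\to0$ and $t_n\rightharpoonup w$ for some $w$. Lemma 1.2 gives $w\in\bigcap_i\operatorname{Fix}(T_i)$ and, since $\beta_n\to0$, also $x_n-t_n\to0$. From $D_n\to0$ we get $g_n\to0$, $t_n-p_n\to0$ and $z_n-p_n=\theta d_n\to0$. Thus $z_n\rightharpoonup w$.

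Passing to the limit in (1.1) with $(z',g')=(z_n,g_n)$ and using (2.14), we obtain $w\in\Omega$. But $2\langle h,w-q\rangle\ge\varepsilon$, contrary to (2.3). This proves (2.16).

Since $\sum\lambda_n=\infty$, inequalities (2.15) and (2.16) give $\limsup\Phi_n\le3\varepsilon/\delta$. As $\varepsilon$ was arbitrary, $x_n\to q$. ∎

**Theorem 2.2.** *Let $H$ be infinite-dimensional, let $u\ge0$ and $v,\mu>0$, and fix any $N$-method.*

*(i) If $2u\mu<\sqrt{1+4uv}$, there is a problem satisfying the hypotheses of Theorem 2.1(a), with $B$ affine, $J_r$ defined on all of $H$, and $q\ne0$, on which*
$$\|\bar x-q\|\ge\rho^N\|q\|.$$
*For $u=0$ the problem can be chosen with $F=0$. For $u>0$ it can be chosen so that $M$ satisfies (1.1).*

*(ii) If $2u\mu\ge\sqrt{1+4uv}$, then for every $\varepsilon>0$ there is a problem with $B$ $\mu$-Lipschitz, $M$ satisfying (1.1), and a unique solution $q\ne0$, on which $\|\bar x-q\|\ge(1-\varepsilon)\|q\|$.*

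**Proof.** For (i) we construct chains with solution $q_0=(\rho^k)_{k\ge1}$ and apply Lemma 1.4 with $H_1=H$ and $\Theta=0$.

*The case $u=0$.* Let
$$C_0=\{\xi\in\ell^2:\ 0\le\xi_k\le\rho^k\ \ \forall k\},\qquad F_0=0,\qquad B_0\xi=-\mu(\mathbf e_1+S\xi).$$
The mapping $B_0$ is $\mu$-Lipschitz. Every resolvent equals $P_{C_0}$, which acts coordinatewise and preserves zero coordinates. So this is a chain. For $\xi\in C_0$, all coordinates of $B_0q_0$ and of $\xi-q_0$ are nonpositive. Hence $q_0\in VI(C_0,B_0)$.

Write $\xi_k=(1-\zeta_k)\rho^k$ with $\zeta_k\in[0,1]$, and put $\zeta_0=0$. Since $\mu(\rho^{-1}-\rho)=v$,
$$\begin{aligned}\langle B_0\xi,\xi-q_0\rangle&=\mu\sum_{k\ge1}\rho^{2k-1}(1-\zeta_{k-1})\zeta_k\ \ge\ \mu\sum_{k\ge1}\rho^{2k-1}(\zeta_k-\zeta_{k-1})\\&=v\sum_{k\ge1}\rho^{2k}\zeta_k\ \ge\ v\|\xi-q_0\|^2.\end{aligned}$$
The embedding $U$ preserves this inequality. A normal vector to $C$ at $z$ has nonnegative inner product with $z-q$, so (1.2) holds at $q=Uq_0$.

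*The case $u>0$.* Here $0<\kappa<1$. We use a product of plane rotations, the standard form of an isometric Hessenberg matrix [11]. Put $\kappa'=\sqrt{1-\kappa^2}$, $\mathbf f_1=\mathbf e_1$, and
$$V\mathbf e_k=\kappa'\mathbf f_k-\kappa\mathbf e_{k+1},\qquad\mathbf f_{k+1}=\kappa\mathbf f_k+\kappa'\mathbf e_{k+1}.$$
By induction, $V\mathbf e_1,\dots,V\mathbf e_k,\mathbf f_{k+1}$ is an orthonormal basis of $E_{k+1}$. Hence $V$ extends to a linear isometry of $\ell^2$. Define
$$L=\frac1{2u}(\tau^{-1}V-I),\qquad K=L+\mu S.$$
The equality $\|\xi+2uL\xi\|^2=(1+4uv)\|\xi\|^2$ means that
$$\langle L\xi,\xi\rangle=-u\|L\xi\|^2+v\|\xi\|^2.\tag{2.17}$$
The $\mathbf e_{k+1}$-coordinate of $L\mathbf e_k$ is $-\kappa/(2u\tau)=-\mu$. Thus $KE_k\subset E_k$ for all $k$.

For $k\ge j\ge2$ we have $\langle V\mathbf e_k,\mathbf e_j\rangle=(1-\kappa^2)\kappa^{k-j}$. Hence, for $j\ge2$,
$$\langle Vq_0,\mathbf e_j\rangle=\rho^{j-1}\Big(-\kappa+\frac{(1-\kappa^2)\rho}{1-\kappa\rho}\Big)=\rho^{j-1}\,\frac{\rho-\kappa}{1-\theta}=\tau\rho^j,$$
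where the last equality is (1.7). Therefore $Lq_0\in E_1$.

Let
$$C_0=\ell^2,\qquad F_0(\xi,\eta)=\langle K\xi,\eta-\xi\rangle,\qquad B_0\xi=-\mu S\xi-Lq_0.$$
Then $B_0$ is $\mu$-Lipschitz and maps $E_k$ into $E_{k+1}$. The resolvent problem is $(I+sK)z=x$. If it has exactly one solution, then $I+sK$ is injective and so maps each finite-dimensional space $E_k$ onto itself. Thus we have a chain.

Since $2u/r=\theta(2-\theta)$,
$$2u\tau(r^{-1}I+K)=V+\kappa S-\tau(1-\theta)^2I.$$
By (1.7), $\tau(1-\theta)=1-\kappa/\rho<1-\kappa$. Hence this operator is bounded below. Its range is closed and contains every $E_k$, so it is invertible. Thus $J_r$ is defined everywhere.

After the embedding, $M(U\xi)=UL(\xi-q_0)+C^\perp$, so $0\in M(Uq_0)$. Components in $C^\perp$ leave the inner product in (1.1) unchanged and can only increase $\|g-g'\|$. Therefore (2.17) implies (1.1). This proves (i).

For (ii), note that $u>0$ and $\mu_*:=1/(2u\tau)\le\mu$. The preceding construction with any $\mu'<\mu_*$ in place of $\mu$ gives a $\mu$-Lipschitz mapping $B$. As $\mu'\uparrow\mu_*$, the corresponding $\kappa$ tends to $1$, and so does $\rho$, by the proof of Lemma 1.3. Choose $\mu'$ with $\rho^N\ge1-\varepsilon$ and apply Lemma 1.4. ∎

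**Corollary 2.3.** *Let $H$ be infinite-dimensional, $v>0$, $2u\mu<\sqrt{1+4uv}$ and $0<\varepsilon<1$. Consider all problems satisfying the hypotheses of Theorem 2.1(a) with $0\in C$ and $J_r$ defined on $H$. The least $N$ for which some $N$-method guarantees $\|\bar x-q\|\le\varepsilon\|q\|$ on this class is either $n_\varepsilon$ or $n_\varepsilon+1$, where*
$$n_\varepsilon=\Big\lceil\frac{\log\varepsilon}{\log\rho}\Big\rceil.$$
*For $u=0$ the same holds on the subclass of variational inequalities, that is, for $F=0$.*

**Proof.** The lower bound is Theorem 2.2(i). For the upper bound, use (2.1) with $x_0=0$, $\alpha_n=1$ and $\beta_n=0$. Computing $\bar x_n$ takes $n$ resolvents and the values $Bz_0,\dots,Bz_n$, and (2.2) applies. ∎

We now return to the hypotheses of [17].

**Corollary 2.4.** *Let $F$ satisfy (A1)–(A4), and let $B$ be $\mu$-Lipschitz and relaxed $(u,v)$-cocoercive on $C$, with $0<m=v-u\mu^2<\mu$. Let $q\in\bigcap_i\operatorname{Fix}(T_i)\cap EP(F)\cap VI(C,B)$, and put $\nu=\sqrt{\mu^2-m^2}$. Apply (2.1), with $(0,m,\nu)$ in place of $(u,v,\mu)$, to*
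$$\tilde B=B-mI,\qquad\tilde F(z,\eta)=F(z,\eta)+m\langle z,\eta-z\rangle.$$
*Then $x_n\to q$ whenever $\beta_n\to0$, and for $\beta_n\equiv0$,*
$$\|\bar x_n-q\|\le e^{-n\operatorname{arsinh}(m/(2\nu))}\|x_0-q\|.$$
*Conversely, if $H$ is infinite-dimensional, then for every $N$-method there is such a problem, with $F=0$ and $q\ne0$, on which*
$$\|\bar x-q\|\ge e^{-N\operatorname{arsinh}(m/\nu)}\|q\|\ge e^{-2N\operatorname{arsinh}(m/(2\nu))}\|q\|.$$

**Proof.** Since $B$ is $m$-strongly monotone, $\|\tilde Bx-\tilde By\|^2\le(\mu^2-m^2)\|x-y\|^2$. The bifunction $\tilde F$ satisfies (A1)–(A4), so Lemma 1.1 applies to it. Moreover, $\tilde B+N_{\tilde F}=B+N_F$ is $m$-strongly monotone by (A2), and $q$ is its zero. Theorem 2.1(a) gives the first part, with $\rho^{-1}-\rho=m/\nu$.

For the converse we add a normal component to the familiar tridiagonal example (compare [16,24]). Let
$$L=mI+\tfrac\nu2(S^*-S),\qquad\varrho=e^{-\operatorname{arsinh}(m/\nu)},\qquad q_0=(\varrho^k)_{k\ge1}.$$
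Then $\langle L\xi,\xi\rangle=m\|\xi\|^2$, $\|L\|\le\mu$ and $Lq_0\in E_1$. So $C_0=\ell^2$, $F_0=0$, $B_0\xi=L(\xi-q_0)$ is a chain.

Choose $H_1$ such that both $H_1$ and $H_1^\perp$ are infinite-dimensional, and choose a linear isometry $Z:\ell^2\to H_1^\perp$. Apply Lemma 1.4 with $\Theta=Z(\mu^2I-L^*L)^{1/2}$. For $x,y\in C$,
$$\|Bx-By\|=\mu\|x-y\|,\qquad\langle Bx-By,x-y\rangle=m\|x-y\|^2,$$
so $B$ is relaxed $(u,v)$-cocoercive on $C$. For $q=Uq_0$ we have $Bq=\Theta q_0\perp C$, hence $q\in VI(C,B)$. Lemma 1.4 gives the first lower bound, and the concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives the second. ∎

**Remark 2.5.** For $u=0$ and $\alpha_n=1$, algorithm (2.1) reduces to
$$z_{n+1}=J_r\Big(z_n-rBz_n-\frac\rho{2\mu}(Bz_n-Bz_{n-1})\Big),\qquad r=\frac1{2\mu\rho}.$$
This is the method of [12,14] with different coefficients. Its ratio is strictly smaller than that of [12], because $\rho^{-2}=1+v/(\mu\rho)>1+v/\mu$. The gain is of second order in $v/\mu$, and Theorem 2.2 shows that no $N$-method can improve the ratio further under (1.2).

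For $u>0$, the averages $p_n$ and $b_n$ bring the Lipschitz inequalities between all pairs of iterates into the proof, and nonmonotone mappings are covered. For example, the plane rotation $B$ through $\arccos(-1/4)$ satisfies the hypotheses of Theorem 2.1(a) with $C=\mathbb R^2$, $F=0$ and $(u,v,\mu)=(1/2,1/4,1)$. For this $B$, the mapping $I-sB$ in (1.4) is expansive for every $s>0$.

**Remark 2.6.** For $u>0$, the bifunction in Theorem 2.2 need not satisfy (A2). On the subclass where $u>0$ and $F$ is monotone, Theorem 2.1 applies, but we do not claim that its ratio or its parameter range is optimal there; compare [1]. The lower bounds concern deterministic methods that access $C$ and $F$ only through projections and resolvents.
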